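\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Stable Attention and Unobserved, Menu-Dependent References}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random attention model with unobserved reference alternatives, \citet{Bansal} identifies preferences completely under three assumptions: references do not depend on the menu, attention parameters do not depend on the reference, and alternatives are noticed independently. This paper removes all three. It keeps full support of attention, and requires a menu to have a reference whenever one of its members is a reference elsewhere. Attention is assumed to be \emph{stable}: the probability of noticing a non-reference alternative depends on the menu only through the best reference. If all menus with at most three alternatives are observed, the model is characterized by axioms that can be checked in polynomial time, and preferences are identified up to disjoint swaps of adjacent alternatives. They are unique if references are menu-independent. The result is exact: with all menus observed, the identified sets are precisely the non-empty sets of orders that differ by such swaps and are closed under majority.
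\end{abstract}

\section{Introduction}

A decision-maker (DM) who notices only part of a menu may pass over an alternative because she dislikes it or because she overlooks it. A reference alternative helps to separate these explanations. The reference is always noticed, so whatever is chosen in its presence is at least as good. \citet{Kovach} use this observation to recover the entire preference when the reference is observed and varies freely within each menu.

\citet{Bansal} studies the case in which references are not observed, and characterizes three models.\footnote{Theorem numbers refer to the version of that paper which contains all three models.} In the GRAM-UR every menu has its own reference. In the RAM-UR a fixed set of alternatives serve as references whenever they are available. In either model the data may leave all $n!$ orders of $n$ alternatives possible. Complete identification is obtained in Theorem 3 of that paper, for the RAM-UR-IRA. There the references are fixed, and every other alternative is noticed independently, with a probability that does not depend on the reference. These restrictions exclude some familiar situations.

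\begin{itemize}
\item \textbf{Example 1: Product displays.} A store features one of the brands in stock. The analyst knows the stock but not the display. A brand may be featured in one assortment and not in another, and the featured brand draws attention to its close substitutes.
\item \textbf{Example 2: Advice.} An adviser recommends one of the available pension plans. The client then reads some providers' brochures, so plans from one provider tend to be noticed together.
\end{itemize}

This paper shows that almost all of the identification survives without the three restrictions. References may vary with the menu in an unknown way, they may direct attention, and attention may be correlated across alternatives, with a different correlation in each menu. I keep two features common to all three models of \citet{Bansal}. Every consideration set that contains the references has positive probability, and a menu has a reference whenever one of its members is a reference elsewhere. The only further assumption is \emph{stability}: a non-reference alternative is noticed with the same probability in any two menus that have the same best reference.

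The main result, Theorem \ref{t2}, characterizes this model on any collection of menus that includes those with at most three alternatives. It describes all orders and attention parameters consistent with the data. Any two such orders differ only by disjoint swaps of adjacent alternatives. Thus the rank of every alternative is known to within one place, and the best reference of every menu is one of at most two alternatives. With menu-independent references the order is unique, so the complete identification of preferences in \citet{Bansal} does not need independence. With menu-dependent references uniqueness can fail, and Theorem \ref{t4} determines exactly which identified sets occur.

Section 2 sets up a model that contains both the GRAM-UR and the RAM-UR. Section 3 adds stability and states the main result. Section 4 treats independent attention and shows that the main result is tight. Section 5 discusses earlier work. Appendix 1 contains the proofs, and Appendix 2 considers other assumptions on attention.

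\section{Random Attention Model with Potential References}

Let $X$ be a set of $n$ alternatives and let $a^*\notin X$ be a default, interpreted as abstention. Write $A^*=A\cup\{a^*\}$. The observed menus form a collection $\M$ of non-empty subsets of $X$ that includes all singletons. A \emph{stochastic choice function} $p$ assigns to each $A\in\M$ a probability distribution $p(\cdot,A)$ on $A^*$. Put
\[
C(A)=\{x\in A^*:p(x,A)>0\},\qquad \Eb=\{x\in X:p(x,\{x\})=1\}.
\]
An \emph{order} is a strict total order $\succ$ on $X^*$ that ranks $a^*$ last. The worst element of $C(A)$ under $\succ$ is denoted by $r_\succ(A)$.

\begin{definition}
A \emph{reference rule} assigns a set $R(A)\subseteq A$ to each $A\in\M$, so that $R(A)\neq\emptyset$ whenever $A$ meets the set $E=\bigcup_{B\in\M}R(B)$ of \emph{potential references}.
\end{definition}

The rule is free to select any non-empty set of the potential references available in a menu, with no consistency across menus.

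\begin{definition}
A stochastic choice function $p$ is a \textbf{random attention model with potential references (RAM-PR)} if there are an order $\succ$, a reference rule $R$ and distributions $\mu(\cdot,A)$ on the subsets of $A$ such that, for all $A\in\M$:
\begin{enumerate}
\item $\mu(D,A)>0$ if and only if $R(A)\subseteq D\subseteq A$;
\item for $x\in A^*$, $p(x,A)$ is the sum of $\mu(D,A)$ over the sets $D$ for which $x$ is $\succ$-best in $D^*$.
\end{enumerate}
The triple $(\succ,R,\mu)$ is a \emph{representation} of $p$. The \emph{leading reference} $r(A)$ is the best element of $R(A)^*$.
\end{definition}

The GRAM-UR is the case in which $|R(A)|=1$ for all $A$. The RAM-UR is the case in which $R(A)=A\cap E$ for all $A$. In every representation,
\begin{equation}\label{supp}
E=\Eb\qquad\text{and}\qquad C(A)=\{x\in A^*:x\succeq r(A)\}.
\end{equation}
In particular $r(A)=r_\succ(A)$, so the leading references are known once the order is.

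\subsection{Characterization}

\head{Default (DEF):} If $A\cap\Eb=\emptyset$, then $C(A)=A^*$. Otherwise $a^*\notin C(A)$.

\medskip
Without a potential reference every outcome is possible. With one, the DM does not abstain.

Call $y\in Y\subseteq X$ a \emph{candidate} of $Y$ if every menu $A$ with $y\in C(A)$ has two properties: $A\cap Y\subseteq C(A)$; and if $C(A)\subseteq Y$, then $y\in\Eb$.

\head{Worst Alternative (WA):} Every non-empty $Y\subseteq X$ has a candidate.

\medskip
A candidate could be the worst member of $Y$. It is never chosen from a menu in which another member of $Y$ goes unchosen, and it is a potential reference if it must serve as one. The next axiom separates out menu-independent references.

\head{Single Reference (SR):} $|C(A)\cap\Eb|\le1$ for all $A\in\M$.

\begin{theorem}\label{t1}
A stochastic choice function is a RAM-PR if and only if it satisfies DEF and WA. In that case, for distinct $x,y\in X$, every representation has $x\succ y$ if and only if $y$ is the only candidate of some set containing $x$. A RAM-PR has a GRAM-UR representation if and only if $\Eb=X$, and a RAM-UR representation if and only if it satisfies SR.
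\end{theorem}

This covers the models of Theorems 1 and 2 of \citet{Bansal} without requiring that all menus be observed. It uses only the supports $C(A)$, which may say nothing about preferences. If $C(A)=A$ for all $A$, for instance, every order occurs in a representation.

\section{Random Attention Model with Potential References: Stable Attention}

Let $\varphi(x,A)=\sum_{D\ni x}\mu(D,A)$ be the probability that $x$ is noticed in $A$.

\begin{definition}
A representation is \emph{stable} if there are numbers $\gamma_z(x)\in(0,1)$, for $x\in X$ and $z\in X^*\setminus\{x\}$, such that
\[
\varphi(x,A)=\gamma_{r(A)}(x)\qquad\text{for all }A\in\M\text{ and }x\in A\setminus R(A).
\]
\end{definition}

Stability restricts only marginal probabilities. It holds in the RAM-UR-IRA. It also holds when a single reference in each menu directs attention through the independent or the constant random attention rule of \citet{Kovach}.

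\subsection{Characterization}

In this section and the next, $\M$ includes all menus with at most three alternatives.

Let $x,y\in X$ and $z\in X^*$ be distinct, and put $B=\{x,z\}\setminus\{a^*\}$ and $A=B\cup\{y\}$. Call $(x,y,z)$ a \emph{test} if $C(B)=\{x,z\}$ and $C(A)=\{x,y,z\}$. In this test, $y$ \emph{spares} $x$ if $p(x,A)\ge p(x,B)$. The analysis rests on the following implications, which hold for every test in every stable representation:
\begin{equation}\label{sand}
x\succ y\succ z\quad\Longrightarrow\quad y\text{ spares }x\quad\Longrightarrow\quad x\succ y.
\end{equation}
The analyst does not know whether adding $y$ changes the leading reference. By \eqref{supp}, however, it can do so only if $y$ is the worst of the three, and then $x\succ y$ in any case.

Let $P$ be the smallest transitive relation on $X^*$ with the following properties.
\begin{itemize}
\item[(P1)] $xPa^*$ for all $x\in X$, and $xPy$ whenever $x\in C(A)$ and $y\in A\setminus C(A)$ for some $A$.
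\item[(P2)] $xPy$ whenever $x,y\in X$ are distinct, $C(\{x,y\})=\{x,y\}$ and $x\notin\Eb$.
\item[(P3)] In each test $(x,y,z)$: if $y$ spares $x$, then $xPy$; if it does not and $yPz$, then $yPx$.
\end{itemize}

\head{Acyclicity of Revealed Preference (ARP):} There is no $x$ with $xPx$.

\head{Sparing (SP):} Suppose $T\subseteq X$ has three elements and $C(A)=A$ for every $A\subseteq T$ with $|A|\ge2$. Then $y$ spares $x$ in some test $(x,y,z)$ formed from $T$.

\head{Revealed Worse Alternative (RW):} If $x\in C(A)\cap X$ and $x\notin\Eb$, then $xPy$ for some $y\in C(A)$.

\medskip
SP says that the choice probabilities cannot all fall strictly when the pairs in $T$ are enlarged to $T$. RW says that an alternative which cannot be a reference is never the worst one chosen.

A \emph{tie} is a pair of distinct alternatives that $P$ does not rank. It expresses the analyst's uncertainty, since the DM is never indifferent. Lemma \ref{ties} in Appendix 1 shows that, under DEF, ARP and SP, ties are disjoint and the orders extending $P$ are obtained by freely choosing a \emph{winner} in each tie. The last axiom is stated under these three. Write $\bar a$ for the alternative tied with $a$.

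For an order $\succ$ and $x\in C(A)\setminus\{r_\succ(A)\}$, put $u_\succ(x,A)=\sum_{y\in A:\,y\succ x}p(y,A)$ and
\[
I_\succ(x,A)=
\begin{cases}
\{p(x,A)\}&\text{if }u_\succ(x,A)=0,\\
\big(p(x,A),\;p(x,A)+u_\succ(x,A)\big)&\text{otherwise.}
\end{cases}
\]
These are the possible values of $\varphi(x,A)$. The endpoints are of the same form as the attention bounds of \citet{Overload}. For $x\in X$ and $z\in X^*\setminus\{x\}$, let
\[
\M_\succ(x,z)=\{A\in\M:x\in C(A),\ r_\succ(A)=z\},\qquad
\Gamma_\succ(x,z)=(0,1)\cap\bigcap_{A\in\M_\succ(x,z)}I_\succ(x,A).
\]

The set $\Gamma_\succ(x,z)$ involves only comparisons with $x$ or with $z$. For extensions of $P$, it therefore depends only on the winners of the ties that contain $x$ or $z$. A choice of winners for those ties is a \emph{conflict} if it makes $\Gamma_\succ(x,z)$ empty. Each conflict is thus a set of zero, one or two alternatives. For each conflict $\{a,b\}$, allowing $a=b$, draw arrows $a\to\bar b$ and $b\to\bar a$. Write $a\leadsto b$ if $a=b$ or a path of arrows leads from $a$ to $b$.

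\head{Consistent Attention (CA):} The empty set is not a conflict, and no tied alternative $a$ has both $a\leadsto\bar a$ and $\bar a\leadsto a$.

\medskip
An arrow $a\to b$ says that $b$ must win its tie if $a$ wins. CA requires that chains of such inferences do not exclude both resolutions of a tie.

Say that two orders \emph{differ only by disjoint adjacent swaps} if the pairs that they rank differently are pairwise disjoint and are adjacent in both orders.

\begin{theorem}\label{t2}
Let $\M$ include all menus with at most three alternatives. A stochastic choice function has a stable representation if and only if it satisfies DEF, ARP, SP, RW and CA. In that case let $\Sigma$ be the set of orders in its stable representations.
\begin{enumerate}
\item[(i)] Any two orders in $\Sigma$ differ only by disjoint adjacent swaps. The set $E$ is unique, and each $r(A)$ has at most two possible values.
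\item[(ii)] $\Sigma$ consists of the extensions of $P$ whose set of winners contains no conflict. All orders in $\Sigma$ rank $x$ above $y$ if and only if $xPy$, or $\{x,y\}$ is a tie and $y\leadsto x$.
\item[(iii)] Given an order $\succ$ in $\Sigma$, the parameters $\gamma$ occur with it in a stable representation if and only if $\gamma_z(x)\in\Gamma_\succ(x,z)$ for all $x$ and $z$.
\end{enumerate}
\end{theorem}

No search over orders or reference rules is needed. The relation $P$ is found by applying its rules until no pair is added. Each pair $(x,z)$ then requires at most four intersections of intervals, and CA is a question of reachability. For rational data, the axioms and the comparisons in (ii) can therefore be checked in time polynomial in the size of the data.

\begin{corollary}\label{c1}
A stochastic choice function has a stable representation with $R(A)=A\cap E$ for all $A$ if and only if it satisfies SR and the axioms of Theorem \ref{t2}. In that case all its stable representations, including those with menu-dependent references, have the same $\succ$, $E$ and $r$. They also have $\gamma_z(x)=p(x,\{x,z\}\setminus\{a^*\})$ whenever $z\in E^*$, $x\in X\setminus E$ and $x\succ z$.
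\end{corollary}

So stability alone turns the coarse identification in the RAM-UR into complete identification of preferences. It also has force where the GRAM-UR reveals nothing.

\begin{corollary}\label{c2}
Suppose $p$ has a stable representation and $C(A)=A$ for all $A$. Then its stable representations can disagree only on the ranking of the two worst alternatives $y,z\in X$. They agree on that as well if $p(x,\{x,y\})\ne p(x,\{x,z\})$ for some third alternative $x$.
\end{corollary}

\head{Example 3.} Let $X=\{a,b,c\}$, suppose the default is never chosen, and let
\[
p(a,\{a,b\})=0.6,\qquad p(a,\{a,c\})=0.5,\qquad p(b,\{b,c\})=0.4,
\]
\[
p(a,X)=0.5,\qquad p(b,X)=0.1,\qquad p(c,X)=0.4.
\]
These data violate SR, so they are not a RAM-UR. As a GRAM-UR they admit all six orders. In the test $(a,b,c)$, $b$ spares $a$, so $aPb$. In the test $(c,a,b)$, $a$ does not spare $c$, so $aPc$. The pair $\{b,c\}$ is a tie. If $c$ won, then $b$ would lead in both $\{a,b\}$ and $X$, and $\gamma_b(a)$ would equal both $0.6$ and $0.5$. Hence $\{c\}$ is a conflict. The only order left is $a\succ b\succ c$. It has a stable representation with $\gamma_b(a)=0.6$, $\gamma_c(a)=0.5$ and $\gamma_c(b)=0.4$.

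\section{Random Attention Model with Potential References: Independent Random Attention}

\begin{definition}
A stable representation is \emph{independent} if, in each menu $A$, the members of $A\setminus R(A)$ are noticed independently. It is \emph{undirected} if $\gamma_z(x)$ does not depend on $z$.
\end{definition}

The RAM-UR-IRA is the case of an independent, undirected representation with $R(A)=A\cap E$. These three restrictions can be imposed separately.

\subsection{Characterization}

For $x\in C(A)\setminus\{r_\succ(A)\}$, define the hazard rate
\[
h_\succ(x,A)=\frac{p(x,A)}{1-u_\succ(x,A)}.
\]

\head{Consistent Hazards (CH):} CA holds when $I_\succ(x,A)$ is replaced by $\{h_\succ(x,A)\}$ in the definitions of $\Gamma_\succ$, conflicts and arrows.

\begin{theorem}\label{t3}
Let $\M$ include all menus with at most three alternatives. A stochastic choice function has an independent representation if and only if it satisfies DEF, ARP, SP, RW and CH. With the replacement made in CH, parts (i)--(iii) of Theorem \ref{t2} hold for independent representations.
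\end{theorem}

Example 3 violates CH: under its only order, the hazard rate of $b$ is $0.4$ in $\{b,c\}$ and $0.2$ in $X$.

\begin{corollary}\label{c3}
Theorems \ref{t2} and \ref{t3} hold for undirected representations if $\Gamma_\succ(x,z)$ is replaced by its intersection over $z$, and conflicts are formed from the tie of $x$ alone. A stochastic choice function is a RAM-UR-IRA if and only if it satisfies SR and this undirected form of the axioms of Theorem \ref{t3}. Its RAM-UR-IRA representation is then unique.
\end{corollary}

This recovers the model and the uniqueness statement of Theorem 3 of \citet{Bansal} as a special case.

\subsection{Limits of Identification}

A set of orders is \emph{closed under majority} if, for any three members, the relation that ranks each pair as at least two of them do is also a member.

\begin{theorem}\label{t4}
Let $\M$ consist of all menus. For a non-empty set $\Sigma$ of orders, the following are equivalent:
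\begin{enumerate}
\item[(a)] $\Sigma$ is the set of orders in the stable representations of some $p$;
\item[(b)] $\Sigma$ is the set of orders in the independent representations of some $p$;
\item[(c)] $\Sigma$ is closed under majority, and any two members differ only by disjoint adjacent swaps.
\end{enumerate}
Moreover, if $n=2m\ge6$, there is a $p$ with no stable representation which, on any $m-1$ menus, agrees with a function that has an independent representation.
\end{theorem}

The largest identified set thus has exactly $2^{\lfloor n/2\rfloor}$ orders. Independence may reduce the identified set for particular data, but it leaves the family of possible identified sets unchanged. The last statement explains why CA and CH involve chains: no axioms whose violations are always visible on a bounded number of menus can characterize either model for all $n$.

\section{Literature Overview}

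The framework and the question are those of \citet{Bansal}. The idea that a reference directs random attention comes from \citet{Kovach}. They characterize reference-dependent versions of the rules of \citet{MM}, \citet{Brady} and \citet{Aguiar} when the reference is observed. They also note that menu-invariant attention probabilities are the distinctive feature of the last of these rules. Theorem \ref{t2} and Appendix 2 show that each of their three specifications identifies preferences up to disjoint adjacent swaps when every menu comes with just one reference, which is not observed.

Without references, stability is the equality case of the attention overload condition of \citet{Overload}. For a given order, requiring the intervals $I_\succ$ to overlap is a two-sided, full-support version of their $\succ$-Regularity, and I claim no novelty for these bounds. They describe the compatible orders by a mixed-integer program. Here the menus that may be compared depend on the unknown order, and the new step is the reduction of that order to disjoint ties. \citet{RAM} impose a different nonparametric condition, monotonicity. Appendix 2 shows that neither condition can replace stability. Hazard rates are used to study consideration sets by \citet{Demirkan}. \citet{Horan} treats independent attention when choices of the default are unobserved.

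\citet{Ok} and \citet{KMS23} infer menu-dependent references from deterministic choice. \citet{KMS24} study stochastic choice generated by random references and reference-dependent preferences. In the present paper the preference is fixed, the references are determined by the menu, and only attention is random.

Three tools in the proofs are borrowed. Theorem \ref{t1} builds an order from the bottom, in the manner of the enumeration procedure of \citet{deClippel}. The arrows in CA form the implication graph of a 2-satisfiability problem, and Lemma \ref{sat} is the standard criterion for it \citep{Aspvall}. The fact that a majority-closed set is determined by its projections on pairs of coordinates is due to \citet{Baker}. The required arguments are included below.

\section*{Appendix}
\subsection*{Appendix 1}

Call an order $\succ$ \emph{admissible} if, for every $A\in\M$:
\begin{itemize}
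\item[(A1)] every element of $C(A)$ is above every element of $A^*\setminus C(A)$;
\item[(A2)] $r_\succ(A)\in\Eb$ if $A\cap\Eb\neq\emptyset$, and $r_\succ(A)=a^*$ otherwise.
\end{itemize}
Say that $R$ \emph{fits} an admissible order if, for every $A$, we have $R(A)\subseteq A\cap\Eb$ and $r_\succ(A)$ is best in $R(A)^*$. Such an $R$ has $R(\{x\})=\{x\}$ for $x\in\Eb$, so by (A2) it is a reference rule with $E=\Eb$. The rule $R(A)=\{r_\succ(A)\}\setminus\{a^*\}$ always fits.

For $x\in C(A)\setminus\{r_\succ(A)\}$ we have $p(x,A)+u_\succ(x,A)<1$. Hence $I_\succ(x,A)\subseteq(0,1)$ and $h_\succ(x,A)\in(0,1)$.

\begin{lemma}\label{menu}
\begin{enumerate}
\item[(a)] In every representation, \eqref{supp} holds, $\succ$ is admissible, $R$ fits it, and $\varphi(x,A)\in I_\succ(x,A)$ for $x\in C(A)\setminus\{r(A)\}$.
\end{enumerate}
Conversely, let $\succ$ be admissible, let $R$ fit it, and take numbers $g(x,A)\in(0,1)$ for $x\in A\setminus R(A)$.
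\begin{enumerate}
\item[(b)] If $g(x,A)\in I_\succ(x,A)$ whenever $x\in C(A)\setminus\{r_\succ(A)\}$, there is a representation $(\succ,R,\mu)$ with $\varphi(x,A)=g(x,A)$ for all $x\in A\setminus R(A)$.
\item[(c)] Noticing the members of $A\setminus R(A)$ independently with probabilities $g(\cdot,A)$ yields $p(\cdot,A)$ if and only if $g(x,A)=h_\succ(x,A)$ for all $x\in C(A)\setminus\{r_\succ(A)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x\in E$, then $R(\{x\})=\{x\}$ and $p(x,\{x\})=1$. Otherwise $R(\{x\})=\emptyset$ and $\mu(\emptyset,\{x\})>0$. So $E=\Eb$. Nothing below $r(A)$ is chosen from $A$. Each $x\in A^*$ with $x\succeq r(A)$ is chosen when the consideration set is $(R(A)\cup\{x\})\setminus\{a^*\}$. This proves \eqref{supp}, from which admissibility and fit follow.

Let $x\in C(A)\setminus\{r(A)\}$, so that $x\notin R(A)$. The event $F$ that the consideration set $D$ contains something better than $x$ has probability $u_\succ(x,A)$, and
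\[
\varphi(x,A)=p(x,A)+\Pr(F\text{ and }x\in D).
\]
If $u_\succ(x,A)=0$, the last term vanishes. Otherwise take $y\in A$ with $y\succ x$. Both $R(A)\cup\{y\}$ and $R(A)\cup\{x,y\}$ have positive probability, so the last term is strictly between $0$ and $u_\succ(x,A)$.

(b) Fix $A$ and draw $w$ from $p(\cdot,A)$. Put in $D$ all of $R(A)$, and $w$ unless $w=a^*$. Exclude everything better than $w$; this is possible because $w\succeq r_\succ(A)$. Include each $x\in A\setminus R(A)$ that is worse than $w$ independently, with probability
\[
t(x)=\frac{g(x,A)-p(x,A)}{u_\succ(x,A)}\ \text{ if }x\in C(A),\qquad t(x)=g(x,A)\ \text{ otherwise}.
\]
In the first case $u_\succ(x,A)\ge p(w,A)>0$. In both cases $0<t(x)<1$. Let $\mu(\cdot,A)$ be the distribution of $D$.

The best element of $D^*$ is $w$, so the choice probabilities are correct. If $R(A)\subseteq D'\subseteq A$, the best element of $(D')^*$ is at least as good as $r_\succ(A)$ and lies in $C(A)$ by (A1). Hence $D'$ has positive probability.

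Finally, let $x\in A\setminus R(A)$. If $x\notin C(A)$, it is worse than every possible $w$ and is noticed with probability $g(x,A)$. If $x\in C(A)$, it is noticed with probability $p(x,A)+u_\succ(x,A)t(x)=g(x,A)$, where the second term is absent when $u_\succ(x,A)=0$.

(c) Let $x_1\succ\dots\succ x_k$ be the members of $A$ above $r_\succ(A)$, and put $g_i=g(x_i,A)$. Independent attention selects $x_i$ with probability $g_i\prod_{j<i}(1-g_j)$, and $r_\succ(A)$ with the remaining probability. If this agrees with $p$ at $x_1,\dots,x_{i-1}$, then $\prod_{j<i}(1-g_j)=1-u_\succ(x_i,A)$. It then agrees at $x_i$ exactly when $g_i=h_\succ(x_i,A)$. Induction on $i$ completes the proof.
\end{proof}

\head{Proof of Theorem \ref{t1}}

\medskip\noindent
By Lemma \ref{menu}, the orders that occur in representations are exactly the admissible ones, and each can be combined with any rule that fits it.

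\medskip\noindent\textit{Necessity:} Let $\succ$ be admissible. DEF follows from (A1) and (A2). Let $y$ be worst in $Y$, and suppose $y\in C(A)$. By (A1), $A\cap Y\subseteq C(A)$. If $C(A)\subseteq Y$, then $y=r_\succ(A)$, and $y\in\Eb$ by (A2). So the worst member of each set is a candidate of it, and WA holds.

\medskip\noindent\textit{Sufficiency:} Start from $X$ and repeatedly remove a candidate of the remaining set, ranking alternatives removed earlier below those removed later. Each $y\in X$ is then a candidate of $U_y=\{x\in X:x\succeq y\}$. If $A\cap\Eb=\emptyset$, DEF gives (A1) and (A2). Otherwise DEF gives $y=r_\succ(A)\in X$. Since $y$ is a candidate of $U_y$ and $C(A)\subseteq U_y$, we get $C(A)=A\cap U_y$ and $y\in\Eb$. So the order is admissible.

\medskip\noindent\textit{Identification:} If $y$ is the only candidate of a set containing $x$, it is worst in that set under every admissible order. If there is no such set, the procedure can avoid removing $y$ while $x$ remains. This gives an admissible order with $y\succ x$.

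\medskip\noindent\textit{Special cases:} A GRAM-UR has $\Eb=X$. If $\Eb=X$, the rule $R(A)=\{r_\succ(A)\}$ fits every admissible order. A RAM-UR has $C(A)\cap\Eb\subseteq\{r(A)\}$ by \eqref{supp}, so it satisfies SR. Conversely, assume SR and let $\succ$ be admissible. If $A\cap\Eb\ne\emptyset$, then $r_\succ(A)$ is its only member in $C(A)$, and is its best member by (A1). Thus $R(A)=A\cap\Eb$ fits $\succ$. \qed

\head{Proof of Theorem \ref{t2}}

\medskip\noindent
Lemma \ref{menu}(a) and (b), with $g(x,A)=\gamma_{r_\succ(A)}(x)$, show that $(\succ,\gamma)$ occurs in a stable representation if and only if
\begin{equation}\label{crit}
\succ\text{ is admissible, and }\gamma_z(x)\in\Gamma_\succ(x,z)\text{ for all }x,z.
\end{equation}
Any fitting rule $R$ can then be used. It remains to find the orders for which \eqref{crit} can be met.

\begin{lemma}\label{test}
In a stable representation, \eqref{sand} holds for every test.
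\end{lemma}

\begin{proof}
Let $B\subset A$ be the menus of the test $(x,y,z)$. If $x\succ y\succ z$, then $r(A)=r(B)=z$ and $x$ is best in both menus. So
\begin{equation}\label{equal}
p(x,A)=\gamma_z(x)=p(x,B).
\end{equation}
For the second implication suppose $y\succ x$. Then $y$ is not worst in $C(A)$, so $r(A)$ and $r(B)$ both equal the worse of $x$ and $z$.

\emph{Case 1: $x\succ z$.} Since $u_\succ(x,A)>0$, Lemma \ref{menu}(a) gives $p(x,A)<\gamma_z(x)=p(x,B)$.

\emph{Case 2: $z\succ x$.} If $z\succ y$, then $\gamma_x(z)=p(z,A)$. If $y\succ z$, then $\gamma_x(z)<p(z,A)+p(y,A)$ by Lemma \ref{menu}(a). As $p(y,A)>0$, in either event
\[
1-p(x,B)=\gamma_x(z)<p(z,A)+p(y,A)=1-p(x,A).
\]
In both cases $y$ does not spare $x$.
\end{proof}

\begin{lemma}\label{ties}
Assume DEF, ARP and SP. Every tie is contained in $\Eb$, and distinct ties are disjoint. The orders extending $P$ are obtained by freely choosing a winner in each tie, and tied alternatives are adjacent in all of them.
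\end{lemma}

\begin{proof}
Let $\{x,y\}$ be a tie. By (P1), $x,y\in X$. By DEF at least one of them is in $C(\{x,y\})$, and then by (P1) both are. If neither were in $\Eb$, DEF would make $(x,y,a^*)$ a test. Since $yPa^*$, (P3) would rank $x$ and $y$. So one of them is in $\Eb$, and DEF gives $C(\{x,y\})=\{x,y\}$. By (P2) both are in $\Eb$.

Suppose $\{x,y\}$ and $\{x,z\}$ are distinct ties, and let $T=\{x,y,z\}$. By DEF, $C(T)$ is a non-empty subset of $T$. If it were a proper subset, it would separate $x$ from $y$ or from $z$, and (P1) would rank that pair. So $C(T)=T$, and both $(x,y,z)$ and $(x,z,y)$ are tests.

If $yPz$, then (P3) applied to the first test ranks $x$ and $y$. If $zPy$, then (P3) applied to the second ranks $x$ and $z$. Hence $\{y,z\}$ is also a tie. Now $T$ satisfies the hypothesis of SP, so (P3) ranks some pair in $T$. This is a contradiction.

By ARP, $P$ is a strict partial order. An element outside a tie is ranked against both members of the tie. It is on the same side of both, since otherwise transitivity would rank them. Thus $P$ is a linear ranking of classes of size one or two, which proves the last statement.
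\end{proof}

A \emph{selection} contains one member of each tie. It is \emph{safe} if it contains no conflict.

\begin{lemma}\label{sat}
Assume DEF, ARP and SP. A safe selection exists if and only if CA holds. In that case a tied alternative $a$ belongs to some safe selection if and only if $a\not\leadsto\bar a$.
\end{lemma}

\begin{proof}
If the empty set is a conflict, no selection is safe. Otherwise a selection is safe exactly when it is closed under arrows, because it contains a conflict $\{a,b\}$ exactly when it contains $a$ and omits $\bar b$. This proves both ``only if'' statements.

Assume CA. By construction, $a\leadsto b$ implies $\bar b\leadsto\bar a$. Let $S$ be closed under arrows and contain at most one member of each tie. Suppose $S$ misses a tie $\{a,\bar a\}$, labelled so that $a\not\leadsto\bar a$. Put $N=\{b:a\leadsto b\}$. Then $S\cup N$ is closed under arrows.

If $b,\bar b\in N$, then $a\leadsto b\leadsto\bar a$, which is false. If $b\in N$ and $\bar b\in S$, then $\bar b\leadsto\bar a$ puts $\bar a$ in $S$, which is also false. So $S\cup N$ contains at most one member of each tie. Repeating this step from $S=\emptyset$ gives a safe selection. The first step may use any $a$ with $a\not\leadsto\bar a$.
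\end{proof}

\noindent\textit{Necessity:} Take a stable representation. DEF holds by Theorem \ref{t1}. The order $\succ$ has properties (P1) and (P2) by admissibility, and (P3) by Lemma \ref{test}. Hence it extends $P$, which gives ARP. For SP, label $T$ so that $x\succ y\succ z$ and apply Lemma \ref{test}.

Lemma \ref{ties} now applies. If $x\in C(A)\cap X$ and $x\notin\Eb$, then $x\succ r(A)$ and $x$ belongs to no tie. So $xPr(A)$, which gives RW. By \eqref{crit} all the sets $\Gamma_\succ(x,z)$ are non-empty. The winners under $\succ$ therefore form a safe selection, and CA follows from Lemma \ref{sat}.

\medskip\noindent\textit{Sufficiency:} Assume the axioms, and let $\succ$ extend $P$. Condition (A1) follows from (P1). If $A\cap\Eb=\emptyset$, DEF gives $r_\succ(A)=a^*$. Otherwise DEF gives $r_\succ(A)\in X$, and RW gives $r_\succ(A)\in\Eb$. So every extension of $P$ is admissible.

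By the definition of a conflict, all the sets $\Gamma_\succ(x,z)$ are non-empty exactly when the winners under $\succ$ form a safe selection. Lemmas \ref{ties} and \ref{sat} provide such an extension, and \eqref{crit} gives a stable representation.

\medskip\noindent\textit{Identification:} The two directions show that $\Sigma$ is the set of extensions of $P$ with safe selections of winners. Together with Lemma \ref{sat}, this proves (ii). Part (iii) is \eqref{crit}. The statement about orders in (i) follows from Lemma \ref{ties}, and $E=\Eb$ by \eqref{supp}. If two orders in $\Sigma$ have different worst elements in $C(A)$, they disagree on these two elements, which must form a tie. Since ties are disjoint, $r(A)$ has at most two values. \qed

\head{Proof of Corollary \ref{c1}}

\medskip\noindent
Necessity follows from Theorems \ref{t1} and \ref{t2}. Under SR the rule $R(A)=A\cap\Eb$ fits every admissible order, as shown in the proof of Theorem \ref{t1}. It can therefore be used with \eqref{crit}, which gives sufficiency. A tie $\{x,y\}$ has $C(\{x,y\})=\{x,y\}\subseteq\Eb$, contrary to SR. So $P$ is complete, and $\succ$, $E$ and $r$ are unique. For $x$ and $z$ as in the statement, the menu $\{x,z\}\setminus\{a^*\}$ has leading reference $z$ and best element $x$. This gives the formula for $\gamma_z(x)$. \qed

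\head{Proof of Corollary \ref{c2}}

\medskip\noindent
Every ordered triple of distinct members of $X$ is a test. If a member of a tie were $P$-above some member of $X$, (P3) would rank the tie. So only the two worst alternatives $y,z$ can be tied. If both their rankings occur, apply \eqref{equal} to each. This gives $p(x,\{x,z\})=p(x,\{x,y,z\})=p(x,\{x,y\})$ for every third alternative $x$. \qed

\head{Proof of Theorem \ref{t3} and Corollary \ref{c3}}

\medskip\noindent
By Lemma \ref{menu}(a) and (c), criterion \eqref{crit} describes independent representations once $I_\succ$ is replaced by $\{h_\succ\}$. The new sets $\Gamma_\succ(x,z)$ still involve only comparisons with $x$ or $z$, so Lemma \ref{sat} applies to the new conflicts.

\medskip\noindent\textit{Necessity:} An independent representation is stable. So DEF, ARP, SP and RW hold, and its order extends $P$. Its winners contain no conflict, which gives CH.

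\medskip\noindent\textit{Sufficiency:} Every extension of $P$ is admissible, as before. It occurs in an independent representation exactly when its winners contain no conflict, and CH provides such an extension. Parts (i)--(iii) follow from Lemmas \ref{ties} and \ref{sat} and the new criterion.

\medskip\noindent\textit{Undirected attention:} In either model, \eqref{crit} now requires a single number $\gamma(x)$ in $\bigcap_z\Gamma_\succ(x,z)$. This intersection runs over the menus with $x\in C(A)$ and $x\neq r_\succ(A)$. Both this collection and $u_\succ(x,A)$ involve only comparisons with $x$. The preceding argument therefore applies with conflicts formed from the tie of $x$ alone.

By the proof of Corollary \ref{c1}, SR is necessary and sufficient for taking $R(A)=A\cap\Eb$, and it makes the order unique. Finally, $E=\Eb$ and $\gamma(x)=p(x,\{x\})$ for $x\notin E$. These determine the RAM-UR-IRA representation. \qed

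\head{Proof of Theorem \ref{t4}}

\medskip\noindent
\textit{Necessity of (c):} Assume (a) or (b). The statement about swaps is part of Theorems \ref{t2} and \ref{t3}. The majority of three orders in $\Sigma$ is the extension of $P$ that resolves each tie by majority. If its winners contained a conflict $\{a,b\}$, each of $a$ and $b$ would win in at least two of the three orders. They would then both win in one of them, which is impossible.

\medskip
The remaining claims use one construction. Partition $X$ into linearly ranked classes of size one or two. Write each two-element class as $K=\{x_K,x_K'\}$, and say that its higher member under an order wins and the other loses. A \emph{ban} is a pair $(k,\ell)\in K\times L$, where $K$ and $L$ are two-element classes and $K$ is above $L$. An order \emph{violates} this ban if $k$ wins and $\ell$ loses.

\begin{lemma}\label{ban}
Let $\mathcal B$ be a set of bans that never contains both $(x_K,\ell)$ and $(x_K',\ell)$. There is a function $p_{\mathcal B}$ with the following property, for stable and for independent representations alike. An order occurs in a representation if and only if it respects the ranking of the classes and violates no ban in $\mathcal B$.
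\end{lemma}

\begin{proof}
Each ban $(k,\ell)\in\mathcal B$, with $k\in K$ and $\ell\in L$, has two \emph{special} menus. On $\{x_K\}\cup L$ let $p_{\mathcal B}$ be uniform. On $K\cup\{\ell\}$ give $(x_K,x_K',\ell)$ the probabilities
\[
\left(\tfrac13,\tfrac13,\tfrac13\right)\ \text{ if }k=x_K',\qquad
\left(\tfrac16,\tfrac12,\tfrac13\right)\ \text{ if }k=x_K.
\]
The hypothesis on $\mathcal B$ makes this unambiguous. On every other menu $A$, let $p_{\mathcal B}$ be uniform on the intersection of $A$ with the highest class that it meets.

Here $\Eb=X$ and the default is never chosen. The binary menus force an admissible order to respect the ranking of the classes, and every order $\succ$ that does so is admissible. Fix such an order. By \eqref{crit} and its independent version, it is enough to examine each non-empty collection $\M_\succ(x,z)$.

\emph{Case 1: $x$ and $z$ are in the same class.} A menu in $\M_\succ(x,z)$ either has $C(A)=\{x,z\}$ with equal probabilities, or is a special menu $\{x_K,x,z\}$ with $K$ a higher class. In both cases $h_\succ(x,A)=\frac12\in I_\succ(x,A)$. There is no restriction on the order.

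\emph{Case 2: $x\in K$ and $z\in L\ne K$.} Only the special menus $\{x_K\}\cup L$ and $K\cup\{z\}$ can belong to $\M_\succ(x,z)$. A single menu imposes no restriction. Both belong exactly when $x=x_K$, $z$ loses, and $(k,z)\in\mathcal B$ for some $k\in K$. The first menu then forces $\gamma_z(x_K)=\frac13$ in either model. For the second menu, $I_\succ$ and $h_\succ$ at $x_K$ are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 & k\text{ wins} & k\text{ loses}\\ \hline
k=x_K' & I_\succ=(\frac13,\frac23),\ h_\succ=\frac12 & I_\succ=\{\frac13\},\ h_\succ=\frac13\\
k=x_K & I_\succ=\{\frac16\},\ h_\succ=\frac16 & I_\succ=(\frac16,\frac23),\ h_\succ=\frac13
\end{array}
\]
In both models the value $\frac13$ is possible exactly when $k$ loses, that is, when the ban is not violated.
\end{proof}

\noindent\textit{Sufficiency of (c):} Let $Q$ be the intersection of the orders in $\Sigma$. Suppose $Q$ leaves two distinct pairs $\{x,y\}$ and $\{x,z\}$ unranked, and fix a member of $\Sigma$. Some member disagrees with it on $\{x,y\}$, and hence agrees with it on $\{x,z\}$. Another does the reverse. These two disagree with each other on both pairs, contrary to (c). As at the end of Lemma \ref{ties}, $Q$ is therefore a linear ranking of classes of size one or two.

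Let $\mathcal B$ consist of the bans that no member of $\Sigma$ violates. It cannot contain both $(x_K,\ell)$ and $(x_K',\ell)$, because $\ell$ loses in some member of $\Sigma$. By Lemma \ref{ban}, it remains to show that any extension $\succ$ of $Q$ violating no ban in $\mathcal B$ belongs to $\Sigma$.

I claim that on any $j$ two-element classes, some member of $\Sigma$ agrees with $\succ$. For $j\le1$ this follows from the definition of $Q$, and for $j=2$ from that of $\mathcal B$. For $j\ge3$, omit each of three different classes in turn and apply induction. This gives three members of $\Sigma$. On each of the $j$ classes at least two of them agree with $\succ$, so their majority does. Taking all the classes shows that $\succ$ belongs to $\Sigma$.

\medskip\noindent\textit{The last statement:} Take classes $\{x_i,x_i'\}$, $i=1,\dots,m$, ranked from first to last. Let $\mathcal B$ consist of $m$ \emph{links} of two bans each. For $i<m$, link $i$ consists of $(x_i,x_{i+1})$ and $(x_i',x_{i+1}')$. It requires that $x_i$ win if and only if $x_{i+1}$ wins. Link $m$ consists of $(x_1,x_m')$ and $(x_1',x_m)$. It requires that $x_1$ win if and only if $x_m$ loses.

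Since $m\ge3$, different links concern different pairs of classes. So Lemma \ref{ban} applies, and the links have disjoint sets of special menus. The $m$ requirements are inconsistent, so $p_{\mathcal B}$ has no stable representation. Any $m-1$ of the requirements are consistent.

Given $m-1$ menus, some link has none of its special menus among them. Deleting that link leaves $p_{\mathcal B}$ unchanged on the given menus and yields a function with an independent representation. \qed

\subsection*{Appendix 2}

The identification of preferences extends to logit attention and to small departures from stability.

\begin{proposition}
Let $\M$ include all menus with at most three alternatives. Consider either of the following classes of representations.
\begin{enumerate}
\item[(a)] For some positive weights $w_z(D)$, $\mu(D,A)$ is proportional to $w_{r(A)}(D)$ on the sets with $R(A)\subseteq D\subseteq A$.
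\item[(b)] Fix $\varepsilon\ge0$ and $\delta>2\varepsilon$. On menus with at most three alternatives, each positive $\mu(D,A)$ is at least $\delta$, and $|\varphi(x,A)-\varphi(x,B)|\le\varepsilon$ whenever $r(A)=r(B)$ and $x$ is a non-reference member of both menus.
\end{enumerate}
The orders in two representations of $p$ from the same class differ only by disjoint adjacent swaps. They coincide if $p$ satisfies SR.
\end{proposition}

\begin{proof}
The proof of Lemma \ref{ties} does not use the meaning of ``spares''. The proofs that $\succ$ extends $P$ and that SP holds use only admissibility and \eqref{sand}. SR excludes ties as in Corollary \ref{c1}. It is therefore enough to redefine sparing, in terms of $p$, so that \eqref{sand} holds throughout the class.

Let $B\subset A$ be the menus of a test $(x,y,z)$. All their members are chosen with positive probability, so neither has a reference other than its leading one. As in Lemma \ref{test}, $r(A)=r(B)$ whenever $x\succ y\succ z$ or $y\succ x$.

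(a) Say that $y$ spares $x$ if $p(x,A)/p(z,A)>p(x,B)/p(z,B)$. Passing from $B$ to $A$ with the same leading reference adds two consideration sets, both containing $y$. If $y$ is best, it is chosen from both, and the ratio is unchanged. If $y$ is between $x$ and $z$, one new set yields $y$ and the other yields the better of $x$ and $z$. The ratio therefore rises if $x\succ y\succ z$ and falls if $z\succ y\succ x$. This proves \eqref{sand}.

(b) Say that $y$ spares $x$ if $p(x,A)\ge p(x,B)-\varepsilon$. If $x\succ y\succ z$, these choice probabilities are $\varphi(x,A)$ and $\varphi(x,B)$, so $y$ spares $x$. If $y\succ x\succ z$, then $p(x,A)=\varphi(x,A)-\mu(A,A)$. If $x$ is worst, then $p(x,A)=1-\varphi(z,A)-\mu(\{x,y\},A)$. In the last two cases $p(x,A)\le p(x,B)+\varepsilon-\delta<p(x,B)-\varepsilon$. This proves \eqref{sand}.
\end{proof}

Some restriction beyond the usual inequalities is needed, and so are menus with more than two alternatives. Let $p(x,A)=1/|A|$ for $x\in A$. Take any order, and let the only reference in each menu be its worst member.

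\begin{itemize}
\item \emph{Binary menus.} If only singletons and pairs are observed, $\gamma\equiv\frac12$ gives an independent representation.

\item \emph{Attention overload.} With all menus observed, fix $0<\eta<1/n^2$. Apply Lemma \ref{menu}(b) with $g(x,A)=1/|A|$ for the best non-reference member of $A$, and $g(x,A)=1/|A|+\eta$ for the others. A reference in $A$ remains one in every submenu containing it, and $1/|A|+\eta<1/|B|$ for $B\subsetneq A$. Hence $\varphi(x,A)\le\varphi(x,B)$ whenever $x\in B\subseteq A$. This is the condition of \citet{Overload}.

\item \emph{Monotonicity.} With all menus observed, call $\{y\in A:x\succeq y\}$ the lower set of $x$ in $A$. Give probability $\eta$ to each subset of $A$ that contains the reference and is not a lower set. Give the lower set of $x$ the probability still needed to reach $p(x,A)$, which lies between $1/|A|-2^n\eta$ and $1/|A|$. If $\mu(D,A)>0$, removing $a\notin D$ preserves the reference, and $D$ remains a lower set if it was one. For small $\eta>0$, therefore, $\mu(D,A)\le\mu(D,A\setminus\{a\})$. This is the condition of \citet{RAM}.
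\end{itemize}

In each of these three cases all $n!$ orders remain possible.

\end{document}
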